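# Width-Independent Coresets for Compressing Neural Networks, with Nearly Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a trained ReLU network can be pruned to a size governed by its number of outputs rather than its number of neurons, while every output is preserved up to a factor $1\pm\varepsilon$ with probability $1-\delta$. Under the hypotheses of the CoreNet theorem of Baykal et al., our size bound is never larger than theirs. At fixed depth, it reduces their linear dependence on the width to a polylogarithmic one. A second construction, which may keep several copies of a neuron, needs neither of their distributional assumptions. Both bounds are optimal up to polylogarithmic factors at every fixed depth, and we prove that copies are necessary in the second setting. As an application, we determine the dimension-free size needed to approximate networks of bounded path norm, up to powers of $\log\log(1/\varepsilon)$.

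## 1 Introduction

Neural networks are often trained with far more neurons than their task appears to need, and then compressed for deployment. A compression guarantee is most useful for very wide networks, so its dependence on the width matters.

Baykal, Liebenwein, Gilitschenski, Feldman and Rus (2019a) proved an entry-wise guarantee for sampling edges by sensitivity. Under two assumptions on the data, their algorithm CoreNet preserves each output of an $L$-layer network up to a factor $1\pm\varepsilon$ using at most

$$\sum_{\ell=2}^L\sum_{v\in V^\ell}\left(\left\lceil\frac{32(L-1)^2\,S_vD_\ell^2\,\log(8\eta/\delta)}{\varepsilon^2}\right\rceil+1\right)\tag{1}$$

nonzero weights. Here $V^\ell$ is layer $\ell$, $\eta$ is the number of neurons, and $S_v\ge1$ is the total sensitivity of neuron $v$, including their constant $K$. The factor $D_\ell=\Delta_\ell\cdots\Delta_L$ measures cancellation from layer $\ell$ onward.

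Bound (1) pays $\varepsilon^{-2}$ for every neuron. We show that it is enough to pay this once for each of the $k$ outputs. At fixed depth and up to logarithmic factors, the optimal size is

$$M=\frac{k}{\varepsilon^2}\prod_{\ell=2}^L S^\ell\Delta_\ell^2,\qquad S^\ell=\max_{v\in V^\ell}S_v.\tag{2}$$

Our contributions are:

1. A pruning algorithm with the assumptions, guarantee and running time of CoreNet. Its size bound always improves on (1), and is at most $M\cdot\mathrm{polylog}(M/\delta)$ at fixed depth.
2. A multilevel algorithm of size $M\cdot\mathrm{polylog}(M/\delta)$ for arbitrary distributions. It allows hidden pre-activations to be arbitrarily close to zero.
3. A lower bound of $\Omega_L(M)$ for every compression into a sparse network.
4. A proof that, in the setting of item 2, pruning and reweighting alone can require $\Omega_L(\varepsilon^{-2(L-1)})$ weights.
5. The optimal size $\varepsilon^{-2}(\log\frac1\varepsilon)^{L-2+o(1)}$ for approximating networks of bounded path norm.

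## 2 Related Work

**Coresets for pruning.** Empirical sensitivity and the cancellation parameters are due to Baykal et al. (2019a). Baykal et al. (2019b) extend them to other architectures, add deterministic pruning and budget allocation, and prove norm-wise guarantees. Their bound is controlled by the worst parameter group in each layer, so every group needs its own budget. Liebenwein et al. (2020) prune filters by sensitivity. Mussay et al. (2020) and Tukan et al. (2022) give data-independent neuron coresets with layer-wise guarantees.

**Width-independent approximation.** Barron and Klusowski (2018) sample paths, so a neuron receives as many samples as it has visits. Our first algorithm borrows this idea. Their error is additive and involves a variation that can grow with the width at fixed path norm. E and Wojtowytsch (2020) approximate networks of bounded path norm with about $\varepsilon^{-2(L-2)}$ neurons, and ask whether the Monte Carlo rate should be expected. Yu (2025) states improved rates in terms of layer widths, including a case with the Monte Carlo rate. Our Theorem 8 counts all weights, including those of the first layer, independently of the input dimension. Rauchwerger et al. (2026) compress a class of dense networks through weak regularity. Wang et al. (2026) obtain width $O(\log^d(1/\varepsilon))$ for analytic activations and $d$ inputs, which does not cover the ReLU.

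**Multilevel Monte Carlo.** Our second algorithm uses multilevel telescoping (Giles, 2008). Syed and Wang (2023) and Sun et al. (2026) apply it to repeatedly nested expectations at a cost close to $\varepsilon^{-2}$, the latter with a deterministic level schedule like ours. Lemma 7 adds level-dependent thresholds to the randomized antithetic estimator of Blanchet and Glynn (2015). The usual cost for one kink under a second-moment assumption is $\varepsilon^{-2}\log^2(1/\varepsilon)$ (Haji-Ali and Spence, 2023). Two preprints of Dewasurendra (2026), which we know only by title, announce sharp rates for nested expectations. They may overlap with Lemma 7 and Theorem 10(b), and we claim no priority for the case of one hidden layer.

To our knowledge, earlier work gives neither an entry-wise relative guarantee of size (2) nor a matching lower bound.

## 3 Problem Definition

### 3.1 Fully-Connected Neural Networks

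A network $\theta$ has layers $V^1,\dots,V^L$ with $L\ge2$, $|V^1|=d$ and $|V^L|=k$. On input $x$, the input neurons have activations $a_j=x_j$. For $v\in V^\ell$ with $\ell\ge2$, let

$$z_v=\sum_{j\in V^{\ell-1}}w_{vj}a_j,\qquad A_v=\sum_{j\in V^{\ell-1}}|w_{vj}a_j|.$$

Hidden neurons have $a_v=\phi(z_v)=\max\{z_v,0\}$, and the output is $f_\theta(x)=(z_v)_{v\in V^L}$. Biases are weights on constant neurons.

We write $\eta=\sum_{\ell\ge2}|V^\ell|$ and $\eta^*=\max_{\ell\ge1}|V^\ell|$. Baykal et al. omit the input layer from $\eta^*$, but their union bound over incoming edges needs it too. The size $\mathrm{nnz}(\theta)$ is the number of nonzero weights. We use the convention $0/0=0$.

### 3.2 Neural Network Coreset Problem

**Definition 1 (Coreset).** Let $\varepsilon,\delta\in(0,1)$. A random network $\hat\theta$ is an *$(\varepsilon,\delta)$-coreset* for $\theta$ and a distribution $\mathcal D$ if, for an independent $x\sim\mathcal D$, we have $f_{\hat\theta}(x)\in(1\pm\varepsilon)f_\theta(x)$ entry-wise with probability at least $1-\delta$. It is a *subnetwork* if each of its weights is a nonnegative multiple of the corresponding weight of $\theta$.

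Our algorithms use the data only through the following summary.

**Definition 2 (Certificate).** A *certificate* consists of numbers $s_{vj}\ge0$ with $S_v:=\sum_js_{vj}\ge1$, and numbers $\Delta_2,\dots,\Delta_L\ge1$. It *covers* $x$ if there are numbers $b_j\ge|a_j|$, one for each non-output neuron, such that with $B_v=\sum_j|w_{vj}|b_j$:

- (C1) $|w_{vj}|b_j\le s_{vj}B_v$ for every edge;
- (C2) $B_v\le\Delta_\ell\max\{b_v,-z_v\}$ for every hidden $v\in V^\ell$;
- (C3) $B_v\le\Delta_L|z_v|$ for every output $v$.

It *strictly covers* $x$ if $b_j=|a_j|$ is a valid choice. In that case (C2) and (C3) say that $A_v\le\Delta_\ell|z_v|$.

Given a certificate, define $M$ by (2), and set

$$q_{vj}=s_{vj}/S_v,\qquad D_\ell=\prod_{r=\ell}^L\Delta_r,\qquad D_{L+1}=1,\qquad\lambda=\log(L^LM/\delta).$$

## 4 Method

### 4.1 Top-Down Pruning

A neuron that is rarely sampled by the layer above has little influence on the output. It must get its sign right, but its remaining error averages out against the errors of other neurons. Algorithm 1 therefore sets each neuron's budget from the number of times it was sampled, subject to a floor and a cap.

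> **Algorithm 1: Prune**
>
> 1. Set $\Lambda=\min\{8L\log(6\eta/\delta),\,200L\lambda\}$. Set all $\hat w_{vj}=0$, and set $n_v=\infty$ for each output $v$.
> 2. For $\ell=L,\dots,2$:
>    - Delete each $v\in V^\ell$ with $n_v=0$. For each retained $v$, set
>    $$\tau_v=\min\big\{\max\{n_v,\Lambda\},\ \Lambda D_{\ell+1}^2/\varepsilon^2\big\},\qquad m_v=\lceil S_v\Delta_\ell^2\tau_v\rceil.$$
>    - For each retained $v$, make $m_v$ independent draws $J\sim q_v$. Each draw adds $w_{vJ}/(m_vq_{vJ})$ to $\hat w_{vJ}$.
>    - For $j\in V^{\ell-1}$, let $n_j$ be the number of draws in this layer that returned $j$.

### 4.2 Extension: Copies at Several Accuracies

When $z_v$ is close to zero, its sign is expensive to determine, and the ReLU turns sampling noise into bias. Algorithm 2 cancels this bias using copies $(v,r)$ of a neuron, where copy $r$ has accuracy $2^{-r}$.

Write $\hat a_{j,t}$ for the activation of copy $(j,t)$. We set $\hat a_{j,-1}=0$, and $\hat a_{j,t}=x_j$ for inputs $j$ and $t\ge0$.

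> **Algorithm 2: Replicate**
>
> 1. Set $\Gamma=3000\lambda^2$, $r_0=\lceil\log_2(1/\varepsilon)\rceil$ and $c_\ell=\lceil\log_2(2\Delta_\ell)\rceil$. Request $(v,r_0)$ for each output $v$.
> 2. For $\ell=L,\dots,2$ and each requested copy $(v,r)$ with $v\in V^\ell$, let $T=r+c_\ell$. For $t=0,\dots,T$:
>    - Make $m_t=\lceil\Gamma S_v4^{T-t}\rceil$ independent draws $J\sim q_v$.
>    - Each draw adds $\frac{w_{vJ}}{m_tq_{vJ}}(\hat a_{J,t}-\hat a_{J,t-1})$ to the pre-activation of $(v,r)$, and requests the copies in this expression.

The requested copies form an ordinary ReLU network with $L$ layers.

## 5 Analysis

All proofs are in Appendix A.

### 5.1 Preliminaries

We first recall the assumptions of Baykal et al. (2019a). Their constants $K,K'$ may be taken to be at least $1$. Let $g_{vj}(x)$ be $|w_{vj}a_j|$ divided by the sum of $|w_{vi}a_i|$ over those $i$ whose weight and activation have the same signs as those of $j$. Let $g^*_{vj}$ be its essential supremum.

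**Assumption 1.** For every edge of nonzero weight, $\mathbb P(g_{vj}\le g_{vj}^*/K)\le e^{-1/K'}$.

**Assumption 2.** For every non-input $v$, the variable $X=A_v/|z_v|$ satisfies $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2K'^2/4}$ for $|t|\le2/K'$.

The first lemma restates their sampling estimates as a certificate.

**Lemma 1 (CoreNet Certificate).** Let $h=\log(8\eta\eta^*/\delta)$, and let $\mathcal S$ consist of $\lceil K'h\rceil$ independent points from $\mathcal D$. Set

$$s_{vj}=K\max_{\mathcal S}g_{vj},\qquad\Delta_\ell=\max_{v\in V^\ell}\frac1{|\mathcal S|}\sum_{\mathcal S}\frac{A_v}{|z_v|}+\sqrt{K'}+K'h.$$

Under Assumptions 1 and 2, this certificate strictly covers $x\sim\mathcal D$ with probability at least $1-\delta/2$ over $\mathcal S$ and $x$. Moreover, $S_v\le4K^2(K'+1)$ almost surely.

These are the quantities that appear in (1). Assumption 2 is restrictive: if $z_v/A_v$ has a density bounded below near zero, then $A_v/|z_v|$ has infinite mean.

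To avoid this ratio in the hidden layers, fix *any* $\Delta_2,\dots,\Delta_{L-1}\ge1$ in advance. Define *padded activations* layer by layer, with $b_j=|x_j|$ at the inputs and

$$b_v=\begin{cases}a_v&\text{if }|z_v|\ge B_v/\Delta_\ell,\\ B_v/\Delta_\ell&\text{otherwise.}\end{cases}$$

Padding changes nothing at an input where all hidden neurons satisfy $A_v\le\Delta_\ell|z_v|$.

**Lemma 2 (Distribution-Free Certificates).** Let $\mathcal D$ be arbitrary, and let $\mathcal S$ consist of at least $2(\mathrm{nnz}(\theta)+L)/\delta$ independent points. Each of the following holds with probability at least $1-\delta/2$ over $\mathcal S$ and $x\sim\mathcal D$.

(a) The certificate $s_{vj}=\max_{\mathcal S}|w_{vj}a_j|/A_v$, $\ \Delta_\ell=\max_{\mathcal S}\max_{v\in V^\ell}A_v/|z_v|$ strictly covers $x$.

(b) With padded activations, the certificate $s_{vj}=\max_{\mathcal S}|w_{vj}|b_j/B_v$, $\ \Delta_L=\max_{\mathcal S}\max_{v\in V^L}B_v/|z_v|$ covers $x$.

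Here we raise $S_v$ and $\Delta_\ell$ to $1$ where necessary. If some $\Delta_\ell$ is infinite, the size bounds are vacuous and we keep $\theta$. Note that Lemma 2 uses a much larger sample than Lemma 1.

### 5.2 Bounds for Pruning

Fix $x$. Let $\chi_j=1$ for inputs and for hidden neurons with $z_j>0$, and let $\chi_j=0$ otherwise. The *frozen network* uses the sampled weights with the original activation pattern:

$$\tilde z_j=x_j\ \text{ for inputs},\qquad\tilde z_v=\sum_j\hat w_{vj}\chi_j\tilde z_j.$$

**Lemma 3 (Frozen Approximation).** Let $x$ be strictly covered and let $u\in V^p$ with $p\ge2$. Condition on any outcome of the draws above layer $p$ that retains $u$. Let $\alpha=\varepsilon$ if $p=L$, and $\alpha=1$ otherwise. Then

$$\mathbb P\big(|\tilde z_u-z_u|>\alpha|z_u|\big)\le3e^{-\Lambda/(8L)}.$$

The case $\alpha=1$ shows that retained neurons keep their signs, so the pruned network agrees with the frozen one. This gives our main theorem.

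**Theorem 4 (Network Compression).** Suppose the certificate strictly covers $x\sim\mathcal D$ with probability at least $1-\delta/2$. Then Algorithm 1 returns a subnetwork that is an $(\varepsilon,\delta)$-coreset, and

$$\mathrm{nnz}(\hat\theta)\le\sum_{\ell=2}^L\min\left\{\sum_{v\in V^\ell}\left\lceil\frac{\Lambda S_vD_\ell^2}{\varepsilon^2}\right\rceil,\ \ \frac k{\varepsilon^2}\prod_{r=\ell}^L2\Lambda S^r\Delta_r^2\right\}\le2M(400L\lambda)^{L-1}.$$

**Corollary 5 (Comparison with CoreNet).** Under Assumptions 1 and 2, an $(\varepsilon,\delta)$-coreset can be computed in time $O(\eta\eta^*\log(\eta\eta^*/\delta))$, counting a binomial draw as one operation. It is a subnetwork, and its size satisfies both of the following bounds:

- bound (1), with $32(L-1)^2$ replaced by $8L$;
- $k\,\varepsilon^{-2}D_2^2\,(CL\lambda)^{L-1}$, where $C$ depends only on $K$ and $K'$.

For comparison, (1) is at least $|V^2|\,\varepsilon^{-2}D_2^2$. In our second bound, the widths appear explicitly only through the logarithm $h$ inside $\Delta_\ell$.

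### 5.3 Bounds Without Distributional Assumptions

**Theorem 6 (Compression with Copies).** Suppose the certificate covers $x\sim\mathcal D$ with probability at least $1-\delta/2$. Then Algorithm 2 returns an $(\varepsilon,\delta)$-coreset with $L$ layers and

$$\mathrm{nnz}(\hat\theta)\le M\,(C\lambda^3)^{L-1},$$

where $C$ is an absolute constant.

By Lemma 2(b), this applies to every network and distribution. One may take $\Delta_\ell=1$ in all hidden layers. The only remaining cancellation parameter is then $\Delta_L$, computed from the padded activations.

### 5.4 Networks of Bounded Path Norm

The *path norm* of a network is the sum, over input–output paths, of the product of the absolute weights along the path. For additive error in terms of this norm, we can find the exact power of the logarithm. The key is an estimator that loses only one logarithm per layer.

**Lemma 7 (Thresholded ReLU Estimator).** For every integer $T\ge3$ there is a random function $G$ with the following properties. It is a linear combination of at most six ReLUs of affine functions of its arguments, and it reads at most $T$ arguments in expectation. If its arguments are independent copies of any $Y$ with $\mathbb EY^2\le1$, then

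$$|\mathbb EG-\phi(\mathbb EY)|\le C\,2^{-T/2}\log T,\qquad\mathbb EG^2\le(C\log T)^2,$$

where $C\ge1$ is an absolute constant.

**Theorem 8 (Path-Norm Approximation).** Fix $L$ and let $\varepsilon$ be sufficiently small. Let $\theta$ have one output and path norm $P$, and let $\mathcal D$ be any distribution on $[-1,1]^d$. There is an $L$-layer ReLU network $\hat\theta$ with $\|f_{\hat\theta}-f_\theta\|_{L^2(\mathcal D)}\le\varepsilon P$ and

$$\mathrm{nnz}(\hat\theta)=O_L\Big(\varepsilon^{-2}\big(\log\tfrac1\varepsilon\big)^{L-2}\big(\log\log\tfrac1\varepsilon\big)^{2(L-2)}\Big).$$

For some $d$, $\theta$ and $\mathcal D$, every network with this accuracy has $\Omega_L\big(\varepsilon^{-2}(\log\frac1\varepsilon)^{L-2}\big)$ nonzero weights.

## 6 Lower Bounds

In this section, the size of a random coreset means its largest possible size. The proofs are in Appendix B. We first show that every factor in (2) is needed.

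**Theorem 9 (Optimality).** Let $k,h_2,\dots,h_L\ge1$ be integers, let $R_2,\dots,R_L\ge1$, and let $\varepsilon\le1/12$. There are a network with $k$ outputs, a distribution, and a certificate with $S^\ell\le4h_\ell$ and $\Delta_\ell=3R_\ell$ that strictly covers its support, for which every $(\varepsilon,1/4)$-coreset of any depth has size at least

$$\frac{k}{1152\,\varepsilon^2}\prod_{\ell=2}^Lh_\ell R_\ell^2\ \ge\ \frac{M}{1152\cdot36^{L-1}}.$$

If all $h_\ell=1$ and $\varepsilon\le1/\max_\ell R_\ell$, the instance satisfies Assumptions 1 and 2 with $K=K'=10$.

The next theorem shows that Theorem 6 needs both copies and a power of the logarithm that grows with the depth.

**Theorem 10 (Copies and Logarithms Are Necessary).** Fix $L$ and let $\varepsilon$ be sufficiently small. There are a network with one output and a certificate with $M=200\cdot4^{L-2}\varepsilon^{-2}$ such that each of the following holds for some distribution whose support is covered.

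(a) Every subnetwork that is an $(\varepsilon,\frac1{400L})$-coreset has size at least $(444\,\varepsilon)^{-2(L-1)}$.

(b) Every $(\varepsilon,1/4)$-coreset of any depth has size $\Omega_L\big(\varepsilon^{-2}(\log\frac1\varepsilon)^{L-2}\big)$.

## 7 Conclusion

At fixed depth, the worst-case size of a neural network coreset is the quantity $M$ in (2), up to logarithmic factors. Pruning attains it when pre-activations stay away from zero, and pruning with copies attains it in general. The best exponent of $\lambda$ in Theorem 6 lies between $L-2$ and $3(L-1)$, and we have not determined it. We have also not optimized the sample size in Lemma 2 or evaluated the algorithms experimentally.

## A Proofs of the Results in Section 5

We use two published inequalities.

**Freedman's inequality** (Freedman, 1975). Suppose a martingale starts at zero, has increments of absolute value at most $R$, and has total conditional variance at most $\nu$. The probability that it ever reaches $u>0$ is at most $\exp\big(-u^2/(2\nu+2Ru/3)\big)$.

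**The Fuk–Nagaev inequality** (Petrov, 1995, Lemma 2.3). Let $U$ be the mean of $n$ independent copies of $Y$, where $\mathbb EY=\mu$ and $\mathrm{Var}\,Y\le1$. For $\rho,r>0$,

$$\mathbb P(|U-\mu|\ge\rho)\le n\,\mathbb P(|Y-\mu|\ge n\rho/r)+2\left(\frac{er}{n\rho^2}\right)^r.$$

We also note that $1\le\lambda$, $L\le2\lambda$, and $L\log\lambda\le L\log L+\lambda\le2\lambda$. Hence for $c\ge1$,

$$\log\big(M(c\lambda^3)^L/\delta\big)\le(7+2\log c)\lambda.\tag{3}$$

### A.1 Results for Section 5.1

**Proof of Lemma 1.** Assumption 1 gives $\mathbb P(s_{vj}<g^*_{vj})\le e^{-|\mathcal S|/K'}\le e^{-h}$. There are at most $\eta\eta^*$ edges, and $|w_{vj}a_j|\le g_{vj}A_v$. So (C1) fails with probability at most $\delta/8$.

Let $X=A_v/|z_v|$. Chernoff's bound with $t=-2K'^{-3/2}$ shows that the sample mean of $X$ falls below $\mathbb EX-\sqrt{K'}$ with probability at most $e^{-|\mathcal S|/K'}\le e^{-h}$. With $t=2/K'$, it gives $\mathbb P(X>\mathbb EX+K'h)\le e^{1-2h}\le e^{-h}$. So (C2) or (C3) fails with probability at most $2\eta e^{-h}\le\delta/4$.

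Finally, $\mathbb Eg_{vj}\ge(g^*_{vj}/K)(1-e^{-1/K'})\ge g^*_{vj}/(K(K'+1))$. There are four sign classes, so $\sum_jg_{vj}\le4$. Thus $S_v\le K\sum_jg^*_{vj}\le4K^2(K'+1)$. ∎

**Proof of Lemma 2.** Padded activations satisfy $b_j\ge|a_j|$ and (C2) by construction. In both parts, each remaining condition holds if a fixed function of $x$ does not exceed its maximum over $\mathcal S$. By exchangeability, each such event fails with probability at most $1/(|\mathcal S|+1)$. There are at most $\mathrm{nnz}(\theta)+L$ of them. ∎

### A.2 Results for Section 5.2

**Proof of Lemma 3.** If $z_u=0$, then $A_u=0$. Every $j$ with $w_{uj}\ne0$ then has $a_j=0$, and hence $\chi_j\tilde z_j=0$. So $\tilde z_u=0$. Otherwise, rescale so that $|z_u|=1$.

*Decomposition.* Set $P_u=1$ and $P_v=0$ for the other $v\in V^p$. In lower layers set $P_j=\chi_j\sum_vP_v\hat w_{vj}$. Let $G_\ell=\prod_{r=\ell}^p\Delta_r$, with $G_{p+1}=1$, and define

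$$Z_\ell=\sum_{v\in V^\ell}P_vz_v,\qquad Y_\ell=\frac1{G_{\ell+1}}\sum_{v\in V^\ell}|P_vz_v|,$$

where $z_j=x_j$ for inputs. Then $Z_p=z_u$, $Z_1=\tilde z_u$ and $Y_p=1$.

Reveal the draws one at a time, from layer $p$ downward. When layer $\ell$ begins, its values $P_v$ and $m_v$ are known. Expectations below are conditional on the past. To a draw $J$ at $v\in V^\ell$ attach

$$X=\frac{P_vw_{vJ}a_J}{m_vq_{vJ}}.$$

Since $\chi_jz_j=a_j$, the quantity $P_jz_j$ is the sum of $X$ over the $n_j$ draws that returned $j$. By (C1), edges with $q_{vj}=0$ contribute nothing to $z_v$. Summing over the draws of layer $\ell$ therefore gives

$$\sum X=Z_{\ell-1},\qquad\sum\mathbb EX=Z_\ell,\qquad\sum|X|\ge G_\ell Y_{\ell-1},\qquad\sum\mathbb E|X|=\sum_v|P_v|A_v\le G_\ell Y_\ell.\tag{4}$$

*Each draw is small.* We claim that if $Y_r\le2$ for all $\ell\le r\le p$, then every draw in layer $\ell$ satisfies

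$$|X|\le\frac{2\alpha^2}{\Lambda G_\ell}.\tag{5}$$

Strict covering gives $|X|\le|P_v|S_vA_v/m_v\le|P_vz_v|/(\Delta_\ell\tau_v)$. So it suffices to show

$$|P_vz_v|/\tau_v\le2\alpha^2/(\Lambda G_{\ell+1}).$$

We use downward induction. For $\ell=p$, the inequality follows from $\tau_u\ge\Lambda/\alpha^2$. For $\ell<p$ there are two cases.

- If $\tau_v\ge n_v$, add up (5) over the $n_v$ draws of layer $\ell+1$ that returned $v$.
- Otherwise $\tau_v=\Lambda D_{\ell+1}^2/\varepsilon^2\ge\Lambda G_{\ell+1}^2/\alpha^2$, while $|P_vz_v|\le G_{\ell+1}Y_\ell\le2G_{\ell+1}$.

This proves the claim.

*Concentration.* Stop at the start of the first layer with $Y_\ell>2$, if there is one. Consider the two stopped martingales with increments $X-\mathbb EX$ and $(|X|-\mathbb E|X|)/G_\ell$. By (4) and (5), both have increments at most $4\alpha^2/\Lambda$ in absolute value, and conditional variance at most $4\alpha^2/\Lambda$ per layer.

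By Freedman's inequality, except with probability $3e^{-\Lambda/(8L)}$, the first stays in $(-\alpha,\alpha)$ and the second stays below $\alpha$. In that case (4) gives $Y_\ell\le1+\alpha\le2$ throughout, so the process never stops. The final value of the first martingale is then $Z_1-Z_p=\tilde z_u-z_u$. ∎

**Proof of Theorem 4.** Let $N_\ell$ be the number of draws in layer $\ell$. The cap on $\tau_v$ gives the first term of the minimum. Also $m_v\le2S_v\Delta_\ell^2\tau_v$, and $\tau_v\le\Lambda n_v$ for retained hidden neurons. Hence

$$N_\ell\le2\Lambda S^\ell\Delta_\ell^2N_{\ell+1},\qquad\text{where }N_{L+1}:=k/\varepsilon^2.$$

This gives the second term. These bounds at least double at each step, so their sum is at most $2M(2\Lambda)^{L-1}$.

At most $R=\min\{\eta,2M(2\Lambda)^{L-1}\}$ non-input neurons are retained. We have $\Lambda\ge8L\log(6R/\delta)$. This is immediate for the first choice of $\Lambda$. For the second, $6R\le M(800\lambda^3)^L$, and (3) applies because $8(7+2\log800)<200$.

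Fix a strictly covered $x$. The probability that some retained neuron violates the bound of Lemma 3 is at most

$$\sum_u\mathbb P(u\text{ is retained})\cdot3e^{-\Lambda/(8L)}\le3Re^{-\Lambda/(8L)}\le\delta/2.$$

Suppose none does. Every retained hidden $u$ then has $|\tilde z_u-z_u|\le|z_u|$, which implies $\phi(\tilde z_u)=\chi_u\tilde z_u$. By induction from the inputs, the pruned and frozen networks agree at all retained neurons. The outputs therefore have relative error at most $\varepsilon$. Adding the probability that $x$ is not strictly covered completes the proof. ∎

**Proof of Corollary 5.** The size bounds follow from Lemma 1 and Theorem 4. Computing the certificate takes $O(\eta\eta^*|\mathcal S|)$ time. The draws at a neuron form one multinomial vector, which takes at most $\eta^*$ binomial draws. ∎

### A.3 Results for Section 5.3

**Proof of Theorem 6.** Every copy uses at most $H=1+r_0+\sum_\ell c_\ell$ levels, and $H\le2L+\frac12\log_2M\le3\lambda$.

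*Size.* Charge $4^t\ge1$ to each edge leaving a copy of level $t$. The edges entering $(v,r)$ have total charge at most

$$\sum_{t=0}^T\tfrac54\,4^tm_t\le\tfrac52H\Gamma S_v4^T\le40H\Gamma S^\ell\Delta_\ell^2\,4^r.$$

The sum of $4^r$ over the requested copies in a hidden layer is at most the charge entering the layer above. At the outputs, this sum is at most $4k/\varepsilon^2$. So the number of edges, and also the number of requested non-input copies, is at most

$$N=8M(360000\,\lambda^3)^{L-1}.$$

*Accuracy.* Fix a covered $x$ and its numbers $b_j$. For the analysis, make the draws for all possible copies, requested or not. Define a *clipped network* with pre-activations $\bar z_{v,r}$, in which the activation $\bar a_{v,r}$ of a hidden copy is the projection of $\phi(\bar z_{v,r})$ onto $[a_v-2^{-r}b_v,\ a_v+2^{-r}b_v]$. Call $(v,r)$ *good* if

$$|\bar z_{v,r}-z_v|\le2^{-r}B_v/\Delta_\ell.$$

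Clipping has no effect at a good hidden copy. Indeed, by (C2), either $B_v/\Delta_\ell\le b_v$, or both $z_v$ and $\bar z_{v,r}$ are nonpositive.

Fix a copy $(v,r)$ and condition on all lower layers. If $B_v=0$, the copy is good. Otherwise let $u=2^{-T}B_v$. By telescoping, $\bar z_{v,r}$ has mean $\sum_jw_{vj}\bar a_{j,T}$, which is within $u$ of $z_v$.

Clipping ensures $|\bar a_{j,t}-\bar a_{j,t-1}|\le3\cdot2^{-t}b_j$. By (C1), the contribution $X$ of a draw at level $t$ satisfies

$$|X|\le\frac{3\cdot2^{-t}S_vB_v}{m_t}\le\frac{3u}\Gamma,\qquad\mathbb E|X|\le\frac{3\cdot2^{-t}B_v}{m_t}.$$

The total variance is therefore at most $\sum_t9\cdot4^{-t}S_vB_v^2/m_t\le9Hu^2/\Gamma$. Since $2u\le2^{-r}B_v/\Delta_\ell$, Freedman's inequality shows that the copy is bad with probability at most $2e^{-\Gamma/(22H)}\le2e^{-45\lambda}$.

Whether a copy is requested depends only on the draws in higher layers, so it is independent of whether the copy is good. Some requested copy is thus bad with probability at most $2Ne^{-45\lambda}$, which is at most $\delta/2$ by (3).

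If all requested copies are good, the actual and clipped networks agree on them. By (C3), each output then has error at most $2^{-r_0}B_v/\Delta_L\le\varepsilon|z_v|$. Adding the probability that $x$ is not covered completes the proof. ∎

### A.4 Results for Section 5.4

**Proof of Lemma 7.** Let $r=1+\log T$ and $\tau_t=8\sqrt r\,2^{-t/2}$, and define

$$\psi_t(z)=2\phi(z-\tau_t)-\phi(z-2\tau_t).$$

This function is zero for $z\le\tau_t$ and equals $z$ for $z\ge2\tau_t$. It satisfies $0\le\psi_t\le\phi\le\psi_t+\tau_t$.

Let $F_0=\psi_0(Y)$. For $t\ge1$, let $U,U'$ be independent means of $n_t=2^{t-1}$ copies of $Y$, and let

$$F_t=\psi_t\Big(\frac{U+U'}2\Big)-\frac{\psi_{t-1}(U)+\psi_{t-1}(U')}2.$$

Take $G=2^{t+1}F_t$ with probability $2^{-t-1}$ for $0\le t\le T$, and $G=0$ otherwise. It reads $(T+1)/2$ arguments in expectation.

Let $\mu=\mathbb EY$. By telescoping, $\mathbb EG$ is the expectation of $\psi_T$ at a mean of $2^T$ copies. This is within $\tau_T+2^{-T/2}$ of $\phi(\mu)$.

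It remains to bound $\mathbb EG^2=\sum_t2^{t+1}\mathbb EF_t^2$. We have $\mathbb EF_0^2\le1$. For $t\ge1$, put $\rho_t=\frac12\max\{|\mu|,\tau_t\}$. Comparing $\psi$ with $\phi$ gives

$$|F_t|\le2\tau_{t-1}+\min\{|U|,|U'|\},\qquad\mathbb E(2\tau_{t-1}+|U|)^2=O(\rho_t^2).\tag{6}$$

At most seven values of $t$ satisfy $\tau_t/2<\mu<4\tau_{t-1}$. By (6), each contributes $O(r)$ to the sum.

For every other $t$, we have $F_t=0$ whenever both $U$ and $U'$ are within $\rho_t$ of $\mu$. This is because the three arguments then all lie where $\psi$ is zero, or all lie where it is the identity. By (6) and the independence of $U$ and $U'$,

$$\mathbb EF_t^2=O(\rho_t^2)\,\mathbb P(|U-\mu|>\rho_t).$$

By the Fuk–Nagaev inequality, these values of $t$ contribute at most a constant times

$$\sum_{t=1}^T(n_t\rho_t)^2\,\mathbb P\big(r|Y-\mu|\ge n_t\rho_t\big)+\sum_{t=1}^Ter\Big(\frac{er}{n_t\rho_t^2}\Big)^{r-1}.$$

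The numbers $(n_t\rho_t)^2$ at least double at each step, so the first sum is at most $2r^2\,\mathrm{Var}\,Y$. Since $n_t\rho_t^2\ge8r>e^2r$, each term of the second sum is at most $er/T$. Hence $\mathbb EG^2=O(r^2)$. ∎

**Proof of Theorem 8.** By positive homogeneity, we may assume that $P=1$ and that $\sum_j|w_{vj}|=1$ for every $v$. Let $T=\lceil3\log_2(1/\varepsilon)\rceil$ and $\sigma_\ell=(C\log T)^{\ell-2}$, with $C$ from Lemma 7.

For $v\in V^\ell$ we define a random network $Y_v$. Draw $J$ with probability $|w_{vJ}|$. If $\ell=2$, let $Y_v=\mathrm{sign}(w_{vJ})x_J$. Otherwise let $Y_v=\mathrm{sign}(w_{vJ})\sigma_{\ell-1}G$, where $G$ is applied to independent copies of $Y_J/\sigma_{\ell-1}$.

By Lemma 7 and induction, every $x\in[-1,1]^d$ satisfies

$$\mathbb EY_v^2\le\sigma_\ell^2,\qquad|\mathbb EY_v-z_v|\le\ell\sigma_\ell2^{-T/2}.$$

Each $Y_v$ is a linear combination of at most six neurons of layer $\ell-1$. It is therefore an $\ell$-layer network, of expected size $O_L(T^{\ell-2})$.

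At the output, average $\lceil9\sigma_L^2/\varepsilon^2\rceil$ independent copies. For small $\varepsilon$ the bias is at most $\varepsilon/3$, so the expected squared $L^2(\mathcal D)$ error is at most $2\varepsilon^2/9$. By Markov's inequality, some realization has error at most $\varepsilon$ and at most twice the expected size.

For the lower bound, the instance of Theorem 10(b) has inputs in $\{0,1\}^d$, path norm $2^{L-1}+1$, and $f_\theta\ge1/2$. By Chebyshev's inequality, a network with $L^2$ error at most $\varepsilon/4$ is an $(\varepsilon,1/4)$-coreset for it. Rescaling $\varepsilon$ gives the claim. ∎

## B Proofs of the Results in Section 6

By averaging, it suffices to consider deterministic coresets. A network of size $N$ reads at most $N$ input coordinates.

### B.1 Proof of Theorem 9

*The network.* Take a tree with its root in layer $L$, in which each node of layer $\ell$ has $h_\ell$ children. A leaf $c$ owns inputs $e_c,x_{c,1},\dots,x_{c,n}$, and we write $p_c=\frac1{2n}\sum_ix_{c,i}$. A node $u$ in layer $\ell$ owns two neurons, with pre-activations

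$$e_u=\sum_ce_c,\qquad p_u=\sum_c\big(R_\ell\,p_c-(R_\ell-1)e_c\big),$$

where the sums run over its children. The root keeps only $p_u$, which is an output. Take $k$ disjoint copies of this network, with independent inputs.

*The distribution.* Choose a rational $\beta$ with $\gamma:=\frac\beta2\prod_\ell R_\ell\in[2\varepsilon,3\varepsilon]$, so that $\beta\le1/2$. Let $M_0=k\varepsilon^{-2}\prod_\ell h_\ell R_\ell^2$, and choose $n\ge4M_0^2$ with $n(1+\beta)/2$ an integer.

In each copy, choose a uniform leaf $c$ and a uniform sign $\xi$. Set $e_c=1$, and let $x_c$ be uniform among the vectors in $\{1,3\}^n$ with mean $2+\xi\beta$. All other inputs are zero. Along the path from $c$ to the root, $e_u=1$ and $p_u\in[3/4,5/4]$. All other neurons are zero, and the output is $1+\xi\gamma$.

*The certificate.* Take $s=3/n$ on edges from the inputs $x_{c,i}$, and $s=1$ on the other edges. On the active path, a neuron $p_u$ has $A/|z|=1+2(R_\ell-1)/p_u\le3R_\ell$. So the support is strictly covered.

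Suppose all $h_\ell=1$ and $\varepsilon\le1/\max_\ell R_\ell$. Then every $g_{vj}$ is at least $g^*_{vj}/9$, which gives Assumption 1. Every ratio $A_v/|z_v|$ ranges over an interval of length at most $13$, which gives Assumption 2 by Hoeffding's lemma.

*The bound.* Let a coreset have size $N\le M_0$. In some copy it reads at most $N/k$ inputs. Let $N_c$ of these belong to leaf $c$, so that their average satisfies $\bar N\le N/(k\prod_\ell h_\ell)$. Since $\gamma>\varepsilon$, the coreset determines the sign $\xi$ of this copy with probability at least $3/4$.

Given $c$, the laws of the observed inputs for $\xi=\pm1$ have total variation distance at most $\beta\sqrt{2N_c}+N_c^2/n$. The second term pays for passing to sampling with replacement. The first is Pinsker's inequality, with divergence at most $4\beta^2$ per coordinate.

Averaging over $c$ gives $\frac12\le\beta\sqrt{2\bar N}+\frac14$. Thus $\bar N\ge1/(32\beta^2)$, and $\beta\le6\varepsilon/\prod_\ell R_\ell$ finishes the proof. ∎

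### B.2 Proof of Theorem 10

*The network.* Take a tree in which each non-input neuron has $n$ *positive* children of weight $1/n$ and $n$ *negative* children of weight $-1/n$, with $n$ large. The root $o$ also has a bias of $1$, carried by a separate chain of constant neurons.

On the tree, take $b=2$ and $s=1/(2n)$. On the chain, take $b=1$ and $s=1$. Let $\Delta_\ell=2$ for $\ell<L$ and $\Delta_L=10$. This certificate has the stated $M$. It covers every input whose tree coordinates lie in $[0,2]$ and whose output is at least $1/2$.

**Part (a).** To *drive* a neuron at level $t\ge0$, set to $t$ the inputs reached from it through positive edges only, and set the other inputs below it to zero. Its activation is then $t$. Let $U^\ell$ be the set of layer-$\ell$ tree neurons reached from the root through positive edges only.

Let $\mathcal D$ be the uniform mixture of the following tests, of which there are fewer than $4L$. Unspecified inputs are zero.

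- All tree inputs are zero.
- For $2\le\ell\le L$ and $t\in\{0,\frac12,1\}$: for each $v\in U^\ell$, drive its positive children at $1$ and its negative children at $t$. The output is $2-t$.
- For $2\le\ell\le L$: for each $v\in U^\ell$, drive each positive child $j$ at $1+\xi_j/2$, with independent uniform signs $\xi_j$, and drive its negative children at $1$. The output is at least $1/2$. For large $n$, it is at most $1+\varepsilon$ with probability at least $0.99$.

An $(\varepsilon,\frac1{400L})$-coreset passes every deterministic test, and passes each random test with probability at least $0.99$. By the first test, its bias is within $\varepsilon$ of $1$.

For a tree neuron $j$ of the subnetwork, let $p_j$ be its value when driven at $1$, multiplied by the absolute weights on its path to the root. At the root we omit the bias. Then $p_v$ is the sum of $p_j$ over the positive children of $v$. Let $p_v^-$ be the sum over its negative children. With sums over positive children, put

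$$X_v=\sum_jp_j\xi_j,\qquad\nu_v=\Big(\sum_jp_j^2\Big)^{1/2},\qquad W=\sum_{v\in U^\ell}\phi(X_v).$$

Let $\ell<L$. The deterministic tests give $\big|\sum_{v\in U^\ell}\phi(p_v-tp_v^-)-(1-t)\big|\le3\varepsilon$. Taking the second difference in $t$ yields $\sum_ve_v\le12\varepsilon$, where

$$e_v:=\phi(p_v)-2\phi(p_v-p_v^-/2)+\phi(p_v-p_v^-)=\min\{p_v,\ \phi(p_v^--p_v)\}.$$

With probability at least $0.98$, the random test gives $\sum_v\phi(p_v-p_v^-+X_v/2)\le4\varepsilon$. Since $|X_v|\le p_v$, each summand is at least $\phi(X_v/2)-e_v$. Hence

$$\mathbb P(W\le32\varepsilon)\ge0.98.\tag{7}$$

For $\ell=L$, the tests give $|p_o-p_o^-|\le3\varepsilon$, and $p_o-p_o^-+X_o/2\le4\varepsilon$ with probability at least $0.98$. So (7) holds here too. They also give $p_o\ge1-3\varepsilon\ge1/2$.

The bound $\mathbb EX_v^4\le3\nu_v^4$ implies $\mathbb E|X_v|\ge\nu_v/\sqrt3$. Thus $\mathbb EW\ge\sum_v\nu_v/(2\sqrt3)$, while $\|W\|_2\le\sum_v\nu_v/\sqrt2$. The Paley–Zygmund inequality gives $\mathbb P(W\ge\mathbb EW/2)\ge1/24>0.02$. With (7), we obtain $\mathbb EW\le64\varepsilon$, and so

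$$\sum_{v\in U^\ell}\nu_v\le222\,\varepsilon.$$

Now walk down from the root, moving from $v$ to a positive child $j$ with probability $p_j/p_v$. The walk visits $v$ with probability $p_v/p_o$. For the step out of layer $\ell$, Jensen's inequality gives

$$\mathbb E\sqrt{p_j/p_v}\le\sum_{v\in U^\ell}\frac{\nu_v}{p_o}\le444\,\varepsilon,\qquad\text{so}\qquad\mathbb E\log\frac{p_v}{p_j}\ge2\log\frac1{444\,\varepsilon}.$$

The endpoint therefore has entropy at least $2(L-1)\log\frac1{444\varepsilon}$. It takes at least $(444\varepsilon)^{-2(L-1)}$ values, and each has its own nonzero edge. ∎

**Part (b).** We use the standard chi-square method for mixtures. The count over sequences of scales is modeled on the lower bound for universal trees of Czerwiński et al. (2019).

*The distribution.* Let $T=\lfloor\log_2(1/\varepsilon)\rfloor-L+1$. Choose nonnegative integers $t=(t_2,\dots,t_L)$ uniformly among the $\binom{T+L-2}{L-2}$ sequences with sum $T$. Give the root a uniform state $\xi_o\in\{\pm1\}$.

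Independently, each child $j$ of $v\in V^\ell$ receives a bit $y_j$ with

$$\mathbb P(y_j=1)=\tfrac12\big(1+\mathrm{sign}(w_{vj})\,\xi_v2^{-t_\ell}\big).$$

Its state $\xi_j$ is $y_j$ times a fresh uniform sign. The inputs are $x_j=y_j$.

By induction and the law of large numbers, the tree part of $z_v$ converges in mean to $\xi_v2^{-(\ell-2)-t_2-\dots-t_\ell}$ as $n\to\infty$. Put $\gamma=2^{-(L-2)-T}\in[2\varepsilon,4\varepsilon)$. For large $n$, the event $|f_\theta-1-\xi_o\gamma|\le\varepsilon/4$ has probability at least $0.99$. Let $\mathcal D$ be the law of $x$ conditioned on this event.

On this event, any $(1\pm\varepsilon)$-approximation of $f_\theta$ exceeds $1$ exactly when $\xi_o=1$. So a coreset determines $\xi_o$ with probability at least $0.7$ in the unconditioned model, which we use from now on.

*Information in a subtree.* Fix $t$. For a non-root $v$, let $P_v^0$ and $P_v^1$ be the laws of the observed inputs in its subtree, given $y_v=0$ and $y_v=1$. Define

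$$Q_v=\frac{P_v^0+P_v^1}2,\qquad\zeta_v=\frac{P_v^1-P_v^0}{2Q_v},\qquad I_v=\mathbb E_{Q_v}\zeta_v^2\le1.$$

An input has $I_v=1$ if it is read, and $I_v=0$ otherwise. For $v\in V^\ell$ with $\ell\ge2$, put $J_v=4^{-t_\ell}\sum_jI_j$, summing over its children.

Given $\xi_v$, the observations below $v$ have law $\prod_jQ_j\big(1+\mathrm{sign}(w_{vj})\xi_v2^{-t_\ell}\zeta_j\big)$. For hidden $v$ and independent uniform signs $\xi,\xi'$, it follows that

$$\chi^2(P_v^1\,\|\,P_v^0)=\mathbb E\prod_j\big(1+\xi\xi'4^{-t_\ell}I_j\big)-1\le\cosh J_v-1.$$

Since $I_v\le\frac12\chi^2(P_v^1\|P_v^0)$ and $I_v\le1$, we get $I_v\le\min\{1,J_v^2\}$.

*Summing over scales.* For every $X\ge0$, splitting the sum at $4^i=X$ gives $\sum_{i\ge0}4^i\min\{1,16^{-i}X^2\}\le3X$. Let $N_v$ be the number of inputs read below $v$. By induction, every $v\in V^\ell$ with $\ell<L$ satisfies

$$\sum_{t_2,\dots,t_\ell\ge0}4^{t_2+\dots+t_\ell}I_v\le3^{\ell-1}N_v.$$

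Since $4^{-t_L}=4^{-T}4^{t_2+\dots+t_{L-1}}$, the sum of $J_o$ over all admissible $t$ is at most $3^{L-2}4^{-T}N$.

Given $t$, each of the two laws for $\xi_o=\pm1$ has chi-square divergence at most $e^{J_o}-1$ from $\prod_jQ_j$. Their total variation distance is therefore at most $\min\{1,\sqrt{e^{J_o}-1}\}\le\sqrt{2J_o}$. Success probability $0.7$ requires an average distance of at least $0.4$, so the average of $J_o$ is at least $0.08$. We conclude that

$$N\ge0.08\cdot3^{-(L-2)}\,4^T\binom{T+L-2}{L-2}=\Omega_L\Big(\varepsilon^{-2}\big(\log\tfrac1\varepsilon\big)^{L-2}\Big).\qquad∎$$
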